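# The Depth of Graph Neural Networks That Solve Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (MPNNs) with an objective node can simulate interior-point methods for linear optimization problems (LPs). The simulation is deep, while the networks trained in practice are shallow and wide. We determine how far width can replace depth. For LPs with $n$ variables and $m$ constraints, and features of $w$ bits with $\mathrm{poly}(n,\log m)\le w\le m/n^6$, exact solving takes $\Theta(n\log m/\log w)$ layers. Accuracy $\varepsilon\ge n^{-1/3}$ takes $\tilde\Theta(1/\varepsilon)$ layers, and inverse-polynomial accuracy takes $\tilde\Omega(n^{1/3})$. The lower bounds allow arbitrary update functions, node identifiers and randomness. They also hold for imitating strong branching when the optimal LP solution is supplied as an input. The same proofs determine the pass complexity of exact linear optimization in data streams up to a constant factor.

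## 1 INTRODUCTION

MPNNs are widely used as fast substitutes for LP solvers. They are also trained to imitate strong branching, a rule that solves two LPs for every candidate variable (Gasse et al., 2019). Their appeal rests on using few layers.

Chen et al. (2023) proved that MPNNs can approximate LP solutions, without bounding the size of the network. Qian, Chételat and Morris (2024) gave an explicit construction on a tripartite graph with variable nodes, constraint nodes and one objective node. It reproduces an iteration of an interior-point method (IPM) in $O(m)$ message-passing steps. They suggested that fewer layers should suffice and reported good results with eight wide layers. They also proposed the ability to solve LPs as the reason why MPNNs can imitate strong branching.

How many layers does a wide network need? The usual obstructions give no answer. The tripartite graph has diameter two, and identifiers remove all symmetries. Counting the bits that cross a cut also fails, because an LP can be solved with only $\mathrm{poly}(n,\log m)$ bits of communication in total (Clarkson, 1995; Assadi et al., 2019b). A single wide layer could carry that much.

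We show that these bits must be exchanged in many successive rounds. For widths between $\mathrm{poly}(n,\log m)$ and $m/n^6$, the results are as follows.

| Accuracy | Number of layers |
|---|---|
| exact | $\Theta(n\log m/\log w)$ |
| $\varepsilon\ge n^{-1/3}$ | $\tilde\Theta(1/\varepsilon)$ |
| $\varepsilon\le 1/(64n)$ | $\tilde\Omega(\min\{n^{1/3}\log^{2/3}(1/\varepsilon),\,n\})$ |

The lower bounds are the main contribution. The matching upper bounds adapt known algorithms.

*In summary, an MPNN that solves general LPs accurately needs polynomial depth, unless its width is within a polynomial in $n$ of the size of the whole instance.*

### 1.1 Additional related works

**MPNNs for optimization** Li et al. (2024) obtained polylogarithmic depth for packing and covering LPs at fixed accuracy. Chen et al. (2024) showed that MPNNs without identifiers cannot always represent strong branching scores, and Qian and Morris (2026) proved a related limitation for semidefinite programs. Both limitations come from symmetry. Loukas (2020) bounded the product of depth and width for graph problems using communication complexity.

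**LPs in data streams** Chan and Chen (2007) studied multi-pass algorithms for LPs. With memory about $m^\delta$, Assadi, Karpov and Zhang (2019b) achieved $O(n/\delta)$ passes and proved that $\Omega(1/\delta)$ are needed for $n=2$. Assadi, Chen and Khanna (2019a) proved polynomial pass bounds for minimum cuts with exponentially large weights and subquadratic memory. To our knowledge, no lower bound polynomial in $n$ was known for LPs with arbitrary $\mathrm{poly}(n)$ memory, even for exact solving.

**Oracle lower bounds** Nemirovski (1994) and Bubeck et al. (2019) showed that parallel convex optimization needs about $n^{1/3}$ and $n^{1/2}$ rounds of local oracle queries, respectively. Those bounds do not apply to networks that read the constraint matrix directly.

**Techniques** Lemma 5 is a version of the pointer-chasing bound of Nisan and Wigderson (1993). Our chain of nearly orthogonal vectors is inspired by Nemirovski's construction. Nesting instances at successive scales follows the planar bounds of Chan and Chen and of Assadi et al. (2019b). Intersecting two parties' convex hulls is the setting of Braverman et al. (2021).

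## 2 BACKGROUND

**Notation** Let $[n]=\{1,\dots,n\}$, and let $\log$ have base two. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log m$. Throughout, $C$ is a sufficiently large absolute constant and $\kappa>0$ is a sufficiently small one.

**Linear optimization problems** Let $\mathcal L(n,m)$ be the set of feasible LPs
$$\min\{c^\top x : Ax\le b,\ x\in[-1,1]^n\}$$
with $m$ rows and integer data of absolute value at most $m^5$. An affine substitution gives the usual form with $x\ge0$. A point $x\in[-1,1]^n$ is an *$\varepsilon$-solution* if
$$c^\top x\le \mathrm{OPT}+\varepsilon\|c\|_1
\qquad\text{and}\qquad
A_ix\le b_i+\varepsilon\|A_i\|_1\quad\text{for all }i.$$

**Representing LPs as graphs** We use the graph of Qian et al. Constraint $i$ and variable $j$ are joined by an edge of weight $A_{ij}$ when $A_{ij}\neq0$. The objective node is joined to variable $j$ with weight $c_j$ and to constraint $i$ with weight $b_i$.

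**Message-passing graph neural networks** In an MPNN of *width* $w$, states and messages are strings of $w$ bits. States are initially blank. A layer performs
$$h_u\leftarrow\mathsf{UPD}\Big(h_u,\ \bigoplus_{v\in N(u)}\mathsf{MSG}(h_u,h_v,e_{uv})\Big),$$
where $e_{uv}$ is the edge weight and $\oplus$ is any associative, commutative operation with an identity. All functions are arbitrary. They may depend on $n$, $m$, the layer, the identities of the nodes involved, and a shared random string independent of the instance. Each variable node outputs its coordinate of $x$.

This covers sum, mean, maximum and softmax aggregation in fixed-point arithmetic, including the GCN, GIN and GEN layers used by Qian et al. Their asynchronous updates and initial features change the depth by at most a constant factor. A network with $d$ features of $p$ bits has $w=O(d(p+\log(n+m)))$. Some restriction on aggregation is needed, since an arbitrary multiset function at the objective node could itself be an LP solver.

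Let $D_\varepsilon(n,m,w)$ be the least depth of a width-$w$ MPNN that, on every LP in $\mathcal L(n,m)$, outputs an $\varepsilon$-solution with probability at least $2/3$.

## 3 DEPTH BOUNDS FOR MPNNs

If $w\ge Cnm\log m$, the objective node can collect the whole instance, and three layers suffice. We consider smaller widths.

**Theoretical results** The first result determines the depth of exact solving.

**Theorem 1.** If $n\ge C$ and $(n\log m)^C\le w\le m/n^6$, then
$$D_0(n,m,w)=\Theta\Big(\frac{n\log m}{\log w}\Big).$$

The hard instances in Theorem 1 are very sensitive to perturbations. The next result shows that polynomial depth is needed without such sensitivity.

**Theorem 2.** Let $n\ge C$ and $w\le m/n^6$, and put $\nu=n/\log(nw)$.

(a) For every $\varepsilon>0$,
$$D_\varepsilon(n,m,w)\ge\kappa\min\{1/\varepsilon,\ \nu^{1/3}\}-2.$$
This holds even for LPs whose feasible set contains a cube of side $1/n$.

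(b) For $0<\varepsilon\le1/(64n)$,
$$D_\varepsilon(n,m,w)\ge\kappa\min\{\nu^{1/3}\log^{2/3}(1/\varepsilon),\ \nu\}-2.$$

(c) If $w\ge(n\log m)^C$ and $1/n\le\varepsilon\le1/2$, then
$$D_\varepsilon(n,m,w)=O\big(\varepsilon^{-1}\log m\,\log(1/\varepsilon)\big).$$

In a mixed-binary program, the *strong branching score* of a fractional binary variable is the product of the increases in the LP optimum caused by fixing it to $0$ and to $1$.

**Proposition 3.** The depth lower bound of Theorem 1 also holds for selecting, with probability at least $2/3$, the variable with the largest strong branching score. It holds with only two binary variables, and even if the unique optimum of the LP relaxation and an optimal dual solution are supplied as node features.

**Corollary 4.** Up to a factor of two, the lower bounds of Theorems 1 and 2 hold for the number of passes of a randomized streaming algorithm that reads the constraints using $w$ bits of memory.

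Together with the algorithm of Assadi et al. (2019b), this shows that exact solving with memory $m^\delta$ takes $\Theta(n/\delta)$ passes, for $0<\delta<1$, $n\ge C$ and sufficiently large $m$.

**Implication of the theoretical results** Theorem 1 confirms that wide networks can be much shallower than the IPM simulation. If $w=m^{\Omega(1)}$, their depth does not grow with the number of constraints. Further width helps little, since squaring it only halves the depth bound. At accuracy $\varepsilon\ge n^{-1/3}$, it saves at most logarithmic factors.

Training on the instance distribution does not avoid these bounds. The proofs use explicit distributions of LPs with optimal value $0$ or $1$. On them, every network below the stated depth misses the optimal value by at least $1/2$ with probability at least $0.4$, whether or not its output is feasible.

The results are consistent with the published experiments, which concern other distributions. They show that an explanation of shallow networks that scales to large instances must use the structure of those distributions. By Proposition 3, the same is true for learned strong branching.

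## 4 DEPTH-OPTIMAL MPNNs FOR LPs

Two networks give the upper bounds. In the first layer of each, every constraint node collects its row $(A_i,b_i)$, and the objective node collects $c$. Each later iteration takes $O(1)$ layers, consisting of broadcasts from the objective node and sums or maxima sent back to it. The objective node's update solves a small convex problem.

**Exact solving** We use the reweighting method of Clarkson (1995), with the large multiplier introduced by Assadi et al. (2019b). Put $q=\lceil\sqrt w\rceil$ and give every constraint the weight $\lambda_i=1$. Repeat the following steps.

1. Draw $2qn^2$ constraints independently, with probabilities proportional to their weights.
2. At the objective node, minimize $(c^\top x,x_1,\dots,x_n)$ lexicographically over the box and the sampled constraints. Broadcast the minimizer $x$.
3. Let $V$ be the set of constraints that $x$ violates. If $V=\emptyset$, output $x$. Otherwise, if $\lambda(V)\le\lambda([m])/(qn)$, multiply the weights in $V$ by $q$.

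**Approximate solving** We use the box-constrained Newton method of Cohen et al. (2017). Sherman (2017) obtains a comparable rate with a first-order method.

Scale $c$ and all rows to unit $\ell_1$-norm. Ignore zero rows and rows with $b_i>1$, which are redundant. For a target value $v$, add the row $(A_0,b_0)=(c^\top,v)$ and define
$$F_v(x)=\mu\ln\sum_i\exp\Big(\frac{A_ix-b_i}{\mu}\Big),
\qquad \mu=\frac{\varepsilon}{4\lceil\ln(m+1)\rceil}.$$
Starting from $x=0$, repeatedly replace $x$ by $x+\Delta$, where $\Delta$ minimizes
$$Q(\Delta)=\nabla F_v(x)^\top\Delta+\tfrac e2\,\Delta^\top\nabla^2F_v(x)\Delta$$
subject to $\|\Delta\|_\infty\le\mu/2$ and $x+\Delta\in[-1,1]^n$.

Run this in parallel for $O(1/\varepsilon)$ targets forming a grid on $[-1,1]$ with spacing at most $\varepsilon/4$. Output the final point of the smallest target for which $A_ix-b_i\le3\varepsilon/4$ holds for all rows, including row $0$.

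## 5 CONCLUSION

We determined the depth that wide MPNNs need to solve LPs, up to a constant factor for exact solving and up to logarithmic factors for low accuracy. The exact lower bound extends to strong branching.

One regime remains open. For $\varepsilon=n^{-2}$, say, our lower bound is $\tilde\Omega(n^{1/3})$, while IPMs use $\tilde O(\sqrt n)$ iterations or passes (Lee and Sidford, 2014; Liu et al., 2023). Closing this gap would decide whether a network can be polynomially shallower than the best IPMs at that accuracy.

## A Missing proofs

### A.1 From layers to rounds

Given functions $f_1,\dots,f_r\colon[P]\to[P]$, define $a_0=1$ and $a_t=f_t(a_{t-1})$. Alice knows the functions with odd index, and Bob knows those with even index.

**Lemma 5.** Let $S\ge\max\{r,64\}$ and $P=300r^3S$, and let the $f_t$ be independent and uniform. Suppose Alice and Bob communicate for $r-1$ rounds, each sending $S$ bits simultaneously in every round. Then any function of the transcript and shared randomness equals $a_r\bmod2$ with probability at most $0.6$.

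*Proof.* Fix the shared randomness. In round $t$, let the owner of $f_t$ also announce $a_t$. Let $Z_t$ be this augmented transcript after $t$ rounds. Since $\log P\le\log(300S^4)\le S$, it has entropy at most $3rS$. It is the transcript of a deterministic protocol, so the parties' inputs are independent conditional on it.

Let $\delta_t$ be the expected total variation distance between the law of $a_{t+1}$ given $Z_t$ and the uniform law. Then $\delta_0=0$.

Fix $1\le t<r$. Let $M$ be the round-$t$ message of the owner of $f_{t+1}$. Conditional on $Z_{t-1}$, the pair $(M,f_{t+1})$ is independent of the other party's message together with $a_t$. Consequently,

- $f_{t+1}$ has the same law given $Z_t$ as given $(Z_{t-1},M)$;
- $a_t$ has the same law given $(Z_{t-1},M)$ as given $Z_{t-1}$.

Let $\tau(a)\in[0,1]$ be the total variation distance from uniform of $f_{t+1}(a)$ given $(Z_{t-1},M)$. The two facts give
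$$\delta_t=\mathbb E\,\tau(a_t)\le\delta_{t-1}+\frac1P\sum_a\mathbb E\,\tau(a).$$
The values $f_{t+1}(a)$ are independent, so
$$\sum_a I\big(f_{t+1}(a);Z_{t-1},M\big)\le H(Z_{t-1},M)\le3rS.$$
Pinsker's and Jensen's inequalities now give
$$\delta_t\le\delta_{t-1}+\sqrt{3rS/P}=\delta_{t-1}+\frac1{10r}.$$
Thus $\delta_{r-1}\le0.1$. Since $P$ is even, the claim follows. ∎

From now on, $S=(n+1)w$ and $P=300r^3S$. All our choices of $r$ satisfy $r\le S$.

An *$(r,\varepsilon)$-family* assigns an LP in $\mathcal L(n,m)$ to every tuple $(f_1,\dots,f_r)$ so that the following hold.

- The objective is to minimize a fixed variable $y$.
- The row indices are split into two fixed sets. Rows in the first depend only on Alice's functions, and rows in the second only on Bob's.
- In every $\varepsilon$-solution, $y>1/2$ if and only if $a_r$ is odd.

Our families use at most $n-4$ variables and $m/2$ constraints. We pad them with unused variables and zero rows.

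**Lemma 6.** If an $(r,\varepsilon)$-family exists, then $D_\varepsilon(n,m,w)\ge r$.

*Proof.* Each party maintains the states of its own constraint nodes. Both maintain the states of the $n$ variable nodes and of the objective node, which we call shared.

To simulate a layer, each party aggregates, for every shared node, the messages coming from its own constraints. It sends these $(n+1)w=S$ bits. By associativity and commutativity, both parties can then update every shared node. Constraint nodes have only shared neighbors, so their owners can update them too.

The output $y$ is therefore determined by the transcript and the shared randomness. With fewer than $r$ layers, Lemma 5 shows that the test $y>1/2$ gives the parity of $a_r$ with probability at most $0.6<2/3$. ∎

### A.2 Proof of Theorem 2

**The hard instances** Fix an integer $g\ge2$ and put $k=\lceil4g^2\ln P\rceil$. There are $u_1,\dots,u_P\in\{\pm1\}^k$ with $|\langle u_a,u_b\rangle|\le k/g$ for all $a\ne b$. Indeed, by Hoeffding's inequality a random pair fails with probability at most $2e^{-k/(2g^2)}\le2/P^2$, and there are fewer than $P^2/2$ pairs.

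Put $d_a(x)=1-\langle u_a,x\rangle/k$. Then
$$d_a(u_a)=0,\qquad 1-\tfrac1g\le d_a(u_b)\le1+\tfrac1g\quad(a\ne b).$$
The LP has variables $x^0,\dots,x^r\in[-1,1]^k$ and $y\in[-1,1]$. It minimizes $y$ subject to
$$
\begin{aligned}
d_1(x^0)&\le0, &&&(1)\\
(g-1)\,d_{f_t(a)}(x^t)&\le(g+1)\,d_a(x^{t-1}) &&\text{for }t\in[r],\ a\in[P], &(2)\\
y\ge0,\qquad y&\ge1-2d_a(x^r) &&\text{for odd }a\in[P]. &(3)
\end{aligned}
$$
After multiplication by $k$, all data are integers of absolute value at most $2k$. For $r\le n$, there are at most $2rP\le1200n^5w\le m/2$ constraints. Each depends on at most one function $f_t$.

**Feasibility** Set $x^t=u_{a_t}$ and $y=a_r\bmod2$. Then (1) holds. In (2), both sides vanish if $a=a_{t-1}$. Otherwise, the left side is at most $(g^2-1)/g$ and the right side is at least $(g^2-1)/g$. Finally, (3) holds because $d_a(u_{a_r})\ge1/2$ for $a\ne a_r$.

**Approximate solutions reveal the parity** Suppose that
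$$(g+1)\,e^{4r/g}\,\varepsilon\le\tfrac18.\tag{4}$$
Take an $\varepsilon$-solution and write $\rho_t=d_{a_t}(x^t)$. As displayed, the rows in (1), (2) and (3) have $\ell_1$-norms $1$, $2g$ and at most $3$. Hence $\rho_0\le\varepsilon$ and
$$(g-1)\rho_t\le(g+1)\rho_{t-1}+2g\varepsilon.$$
Equivalently,
$$\rho_t+g\varepsilon\le\frac{g+1}{g-1}\,(\rho_{t-1}+g\varepsilon).$$
Since $(g+1)/(g-1)\le e^{4/g}$, condition (4) gives $\rho_r\le1/8$. It also gives $\varepsilon\le1/24$.

If $a_r$ is odd, then $y\ge1-2\rho_r-3\varepsilon\ge5/8$. If $a_r$ is even, then $\mathrm{OPT}=0$ and $y\le\varepsilon$. So we have an $(r,\varepsilon)$-family whenever (4) holds and $(r+1)k+1\le n-4$. Taking $\varepsilon=0$ also shows that $\mathrm{OPT}=a_r\bmod2$.

For $r\le n$ we have $\ln P=O(\log(nw))$, so the number of variables is $O(rg^2\log(nw))$.

**Part (a)** Take $g=r=\lfloor\kappa\min\{1/\varepsilon,\nu^{1/3}\}\rfloor$. If $r<2$, there is nothing to prove. Otherwise the variable bound holds for small $\kappa$. Put $\varepsilon_0=1/(1400r)$. Then $\varepsilon\le\varepsilon_0$, and (4) holds even with $2\varepsilon_0$ in place of $\varepsilon$. Lemma 6 gives the bound.

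For the claim about cubes, increase every $b_i$ by $\varepsilon_0\|A_i\|_1$ and clear denominators. The feasible set then contains all points of the box within $\ell_\infty$-distance $\varepsilon_0$ of the feasible point above. These include a cube of side $\varepsilon_0\ge1/n$. Every $\varepsilon$-solution of the relaxed LP is a $2\varepsilon_0$-solution of the original, so the relaxed LPs also form an $(r,\varepsilon)$-family.

**Part (b)** Put $L=\ln(1/\varepsilon)$ and
$$r=\big\lfloor\kappa\min\{\nu^{1/3}\log^{2/3}(1/\varepsilon),\ \nu\}\big\rfloor,
\qquad g=\max\{2,\lceil8r/L\rceil\}.$$
Again assume $r\ge2$. The number of variables is $O((r+r^3/L^2)\log(nw))$, which is at most $n-4$ for small $\kappa$. From $4g^2\le k\le n$ we get $g+1\le\sqrt n$. Also $e^{4r/g}\le\varepsilon^{-1/2}$. The left side of (4) is thus at most $\sqrt{n\varepsilon}\le1/8$, and Lemma 6 applies.

**Part (c)** Consider the second network of Section 4, and write $F=F_v$. We have
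$$\Delta^\top\nabla^2F(x)\Delta=\mu^{-1}\operatorname{Var}_{i\sim\pi}(A_i\Delta),
\qquad \pi_i\propto\exp\big((A_ix-b_i)/\mu\big).$$
Moving $x$ by at most $\mu/2$ in $\ell_\infty$ changes each $\pi_i$ by a factor in $[1/e,e]$. The same holds for the variance, because $\operatorname{Var}X=\min_t\mathbb E(X-t)^2$. Taylor's formula therefore gives, for $\|\Delta\|_\infty\le\mu/2$,
$$e^2Q(\Delta/e^2)\le F(x+\Delta)-F(x)\le Q(\Delta).$$
Let $x^*$ minimize $F$ on the box, and put $\Delta^*=\mu(x^*-x)/4$. The step $\Delta^*/e^2$ is admissible. By the left inequality and convexity,
$$Q(\Delta^*/e^2)\le-\frac{\mu}{4e^2}\big(F(x)-F(x^*)\big).$$
So every iteration multiplies the gap $F(x)-F(x^*)$ by at most $1-\mu/30$. The initial gap is at most $1$, since $F$ is $1$-Lipschitz in $\ell_\infty$.

To compute the derivatives, subtract the largest exponent and then sum the zeroth, first and second moments over the constraints. All summands lie in $[-1,1]$, and the normalizing sum is at least $1$. With $O(\log(nm/\varepsilon))$ bits per number, rounding these sums and the iterate costs at most $\varepsilon\mu/300$ per iteration. The accumulated error is at most $\varepsilon/10$. Hence the gap is at most $\varepsilon/4$ after $O(\mu^{-1}\log(1/\varepsilon))$ iterations.

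Finally,
$$\max_i(A_ix-b_i)\le F(x)\le\max_i(A_ix-b_i)+\varepsilon/4.$$
The smallest target $v\ge\mathrm{OPT}$ therefore ends with $F\le\varepsilon/2$ and passes the output test. The selected target is at most $\mathrm{OPT}+\varepsilon/4$, so the output is an $\varepsilon$-solution. The width used is $O(\varepsilon^{-1}n^2\log m)\le w$. ∎

### A.3 Proof of Theorem 1

For the lower bound, we now encode pointers on a parabola. Redefine
$$u_a=\Big(\frac aP,\frac{a^2}{P^2}\Big),\qquad d_a(x)=P^2x_2-2aPx_1+a^2,$$
so that $d_a(u_b)=(a-b)^2$. In particular, each $u_a$ is an extreme point of $\operatorname{conv}\{u_1,\dots,u_P\}$.

**A lower bound of $\Omega(n)$** Take $r=\lfloor n/3\rfloor$ and variables $x^0,\dots,x^r\in[-1,1]^2$. Minimize $y$ subject to
$$d_1(x^0)\le0,\qquad d_{f_t(a)}(x^t)\le P^2d_a(x^{t-1})\quad\text{for all }t,a,$$
and to $y\ge0$ and $y\ge1-d_a(x^r)$ for all odd $a$.

The point $x^t=u_{a_t}$, $y=a_r\bmod2$ is feasible, since $1\le(a-b)^2\le P^2$ for $a\ne b$. By induction, every feasible point has $d_{a_t}(x^t)\le0$. Thus $\mathrm{OPT}=a_r\bmod2$. There are at most $2rP\le m/2$ constraints, with integer data bounded by $2P^4\le m^5$. Lemma 6 gives $D_0\ge\lfloor n/3\rfloor$.

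Put $j=2\lfloor\kappa\log m/\log w\rfloor$. If $j=0$, then $\log m/\log w<1/\kappa$ and the lower bound is proved. Otherwise, we fit $j$ consecutive pointers into a constant number of variables.

**Encoding words in three dimensions** For $\omega\in[P]^j$, define
$$z(\omega)=\sum_{i=1}^j(\omega_i-1)P^{-i},\qquad
\tilde z(\omega)=\sum_{i=1}^j(\omega_i-1)(-P)^{-i},$$
and let $p(\omega)=(z(\omega),\ \tilde z(\omega),\ z(\omega)\tilde z(\omega))\in[-1,1]^3$.

**Lemma 7.** For every $\omega^*\in[P]^j$ there is an affine function $\varphi$ on $\mathbb R^3$ with $\varphi(p(\omega^*))=0$ and the following property. If $\omega$ first differs from $\omega^*$ at position $i$, then $(-1)^i\varphi(p(\omega))>0$.

*Proof.* Write $z^*=z(\omega^*)$ and $\tilde z^*=\tilde z(\omega^*)$. Put $\varphi(\xi)=\xi_3-\tilde z^*\xi_1-z^*\xi_2+z^*\tilde z^*$. Then
$$\varphi(p(\omega))=(z(\omega)-z^*)(\tilde z(\omega)-\tilde z^*).$$
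In each factor, position $i$ contributes at least $P^{-i}$ in absolute value, and all later positions together contribute strictly less than $P^{-i}$. The first factor thus has the sign of $\omega_i-\omega_i^*$, and the second has $(-1)^i$ times that sign. ∎

**The hard instances** Let $h=\lfloor n/6\rfloor$ and $r=hj$. Then $r\le n\log m\le w$ and $P\le w^6$.

For a block $\ell\in[h]$, call $(\omega_0,\dots,\omega_j)\in[P]^{j+1}$ *Alice-consistent* if
$$\omega_i=f_{(\ell-1)j+i}(\omega_{i-1})$$
for all odd $i\in[j]$. Call it *Bob-consistent* if this holds for all even $i\in[j]$. Since $j$ is even, each condition involves only that party's functions. Let $K_\ell^A\subset\mathbb R^7$ be the convex hull of the points
$$\big(u_{\omega_0},\ p(\omega_1,\dots,\omega_j),\ u_{\omega_j}\big)$$
over all Alice-consistent sequences. Define $K_\ell^B$ likewise for Bob.

The LP has variables $x^0,\dots,x^h\in[-1,1]^2$, $\xi^1,\dots,\xi^h\in[-1,1]^3$ and $y$. It minimizes $y$ subject to
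$$x^0=u_1,\qquad (x^{\ell-1},\xi^\ell,x^\ell)\in K_\ell^A\cap K_\ell^B\quad\text{for }\ell\in[h],$$
and to $y\ge0$ and $y\ge1-d_a(x^h)$ for all odd $a$.

There are $5h+3\le n-4$ variables. Each hull is generated by at most $P^{j+1}$ points with coordinates in $P^{-2j}\mathbb Z\cap[-1,1]$. Each facet is determined by at most seven of these points, and the affine hull needs at most seven equations. So $P^{7(j+1)}+14$ inequalities describe the hull, and we pad to this number. By Cramer's rule, their data can be taken to be integers of size $P^{O(j)}$. The total number of constraints and all data are therefore at most $w^{O(j)}\le m/2$, for small $\kappa$.

**The optimal value** The true pointer sequence is consistent for both parties, so it gives a feasible point with $y=a_r\bmod2$.

Conversely, we show by induction that every feasible point has $x^\ell=u_{a_{\ell j}}$. This holds for $\ell=0$. Suppose $x^{\ell-1}=u_a$ with $a=a_{(\ell-1)j}$. Write $(x^{\ell-1},\xi^\ell,x^\ell)$ as a convex combination of Alice's points, and also as one of Bob's points. Since $u_a$ is extreme, both combinations use only sequences with $\omega_0=a$.

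Let $\omega^*$ be the word formed by the next $j$ true pointers, and take $\varphi$ from Lemma 7. An Alice-consistent word starting from $a$ can first differ from $\omega^*$ only at an even position. A Bob-consistent word can do so only at an odd position. Thus Alice's combination gives $\varphi(\xi^\ell)\ge0$, and Bob's gives $\varphi(\xi^\ell)\le0$.

It follows that $\varphi(\xi^\ell)=0$. The inequality in Lemma 7 is strict, so Alice's combination is supported on $\omega^*$ alone. Hence $x^\ell=u_{a_{\ell j}}$.

We conclude that $\mathrm{OPT}=a_r\bmod2$. Lemma 6 gives $D_0\ge hj=\Omega(n\log m/\log w)$.

**The upper bound** Consider the first network of Section 4. We use the standard fact that every feasible LP over the box has a *basis*: a set of at most $n$ of its constraints with the same lexicographic optimum.

Put $N=2qn^2$. Among $N+1$ independent draws, any draw violated by the optimum of the other $N$ belongs to every basis of the $N+1$ draws. There are thus at most $n$ such draws. By symmetry,
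$$\mathbb E\,\frac{\lambda(V)}{\lambda([m])}\le\frac n{N+1}\le\frac1{2qn}.$$
By Markov's inequality, each iteration terminates or updates the weights with probability at least $1/2$.

Fix a basis $B$ of the full LP, and let $x^*$ be its lexicographic optimum. A sample optimum is lexicographically no worse than $x^*$, so if it satisfies $B$ it equals $x^*$. Every nonempty $V$ therefore meets $B$.

After $U$ updates, some member of $B$ has weight at least $q^{U/n}$, while the total weight is at most $m(1+1/n)^U\le me^{U/n}$. Hence
$$U\le\frac{n\ln m}{\ln(q/e)}=O\Big(\frac{n\log m}{\log w}\Big).$$
The expected number of iterations is of the same order. Stopping after three times this expectation bound gives success probability at least $2/3$. Since $q\ge e^2$, all weights remain at most $m^2$.

It remains to implement the sampling. For each draw, the shared random string specifies a uniformly random ranking of $[m]\times[m^2]$. Constraint $i$ sends the largest rank among $(i,1),\dots,(i,\lambda_i)$, followed by its row. Maximum aggregation then returns row $i$ with probability $\lambda_i/\lambda([m])$.

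All draws together use $O(qn^3\log m)$ bits. By Cramer's rule, $x$ uses $O(n^2\log m)$ bits. Both fit in width $w$ because $w\ge(n\log m)^C$. ∎

### A.4 Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* Take a hard LP from Section A.3 before padding its variables and rows to $n$ and $m$. Write its constraints as $Ax\le b$, where $y$ is a coordinate of $x$. Add continuous variables $s_1,s_2\in[-1,1]$ and binary variables $\beta_1,\beta_2$. Consider
$$\min\ 2y+2s_1+3s_2$$
subject to
$$Ax\le s_1b,\qquad -s_1\mathbf 1\le x\le s_1\mathbf 1,\qquad s_i\ge\pm(2\beta_i-1)\quad(i=1,2).$$
This uses at most $n$ variables and $m$ constraints.

The constraints imply $y,s_1,s_2\ge0$. The LP relaxation therefore has optimal value $0$, attained only at $x=0$, $s_1=s_2=0$, $\beta_1=\beta_2=1/2$. It has an optimal dual solution supported on $y\ge0$ and the four constraints involving $\beta_1,\beta_2$. Neither solution depends on the functions $f_t$, so supplying them gives the parties no information.

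Fixing $\beta_2$ to either value forces $s_2=1$, so its score is $9$. Fixing $\beta_1$ to either value forces $s_1=1$ and restores the original LP. Its score is $(2+2\,\mathrm{OPT})^2$, which is $4$ if $a_r$ is even and $16$ if $a_r$ is odd. The strong branching choice thus reveals the parity of $a_r$, and the simulation in Lemma 6 applies. ∎

*Proof of Corollary 4.* Put Alice's constraints before Bob's in the stream. The parties simulate one pass in two rounds by handing over the $w\le S$ bits of memory. The last message determines the output. By Lemma 5, an algorithm that succeeds on an $(r,\varepsilon)$-family needs at least $r/2$ passes. ∎
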